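\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bE}{\mathbf E}
\newcommand{\bF}{\mathbf F}\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}
\newcommand{\bK}{\mathbf K}\newcommand{\bL}{\mathbf L}\newcommand{\bN}{\mathbf N}
\newcommand{\bP}{\mathbf P}\newcommand{\bR}{\mathbf R}\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}\newcommand{\bV}{\mathbf V}\newcommand{\bW}{\mathbf W}
\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}\newcommand{\bq}{\mathbf q}
\newcommand{\bd}{\mathbf d}\newcommand{\one}{\mathbf 1}\newcommand{\cS}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\res}{res}\DeclareMathOperator{\dist}{dist}
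\DeclareMathOperator{\diag}{diag}

\title{Global Optimality in Linear Time for\\ Semi-Supervised Multi-View Subspace Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we strengthen the convergence theorem for FSSMSC, the semi-supervised multi-view clustering method of Ling, Bao, Song and Shi. Their theorem gives vanishing successive differences for a large penalty parameter and small step sizes. We first prove that, for every positive penalty parameter and a wider range of step sizes, the anchor graphs converge with finite length to a stationary point. We then treat the constant step sizes of the published implementation, which are much larger than block descent arguments allow. Under nondegeneracy conditions on the underlying convex graph problem, and for a coupling weight that is small relative to the number $n$ of samples, the unmodified algorithm converges linearly to the unique global minimizer of its nonconvex model. The rate does not depend on $n$, so accuracy $\varepsilon$ costs $\mathcal O(n\log(1/\varepsilon))$. We verify the conditions for a class of random data. Finally, we show that without them the graph step size must be $\mathcal O(1/n)$, and that our sufficient bound is then asymptotically optimal up to a factor $3m/(3m-1)$, where $m$ is the number of landmarks.
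\end{abstract}

\section{Introduction}

Large multi-view datasets are often clustered through an anchor graph, which links $n$ samples to $m\ll n$ landmarks. The FSSMSC method of Ling, Bao, Song and Shi \cite{ling} learns this graph together with an embedding that respects a set of known labels. Its model contains a trace ratio and is nonconvex. It is solved by a linearized alternating direction method of multipliers (ADMM) with cheap iterations. For the method as a whole to be scalable, the number of iterations must also stay bounded as $n$ grows.

The guarantee in \cite[Theorem 1]{ling} assumes that the penalty parameter $\lambda$ and the step sizes $\eta_z,\eta_q$ satisfy
\begin{equation}\label{eq:old}
\lambda>L_h+2+2L_h^2,\qquad \eta_z<1/\hat L_Z,\qquad \eta_q<1/\hat L_q,
\end{equation}
where $L_h,\hat L_Z,\hat L_q$ are block Lipschitz constants. It concludes that the augmented Lagrangian decreases and is bounded below, and that the successive differences of all variables other than the embedding tend to zero. It provides no limit, optimality property or rate. Moreover, the experiments in \cite{ling} use $\eta_z=1/\lambda$ and $\eta_q=1/\lambda_0$, where $\lambda_0$ is a second penalty parameter, set equal to $\lambda$. These steps violate \eqref{eq:old}, because the constants constructed there satisfy $\hat L_Z>\lambda$ and $\hat L_q>\lambda_0$.

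We address these points without changing the algorithm. The main observation is that at $\eta_q=1/\lambda_0$, the update of the landmark degrees cancels the stiffest term of the next graph update. The method then behaves like a small perturbation of a contraction, even though its graph step exceeds the usual limit by a factor of order $n$.

The paper makes three contributions.
\begin{itemize}
\item We remove the condition on $\lambda$, relax both step-size conditions, and prove convergence with finite length to a stationary point, with rates. No assumption on the data is needed (Theorem~\ref{thm:all}).
\item For the implemented step sizes, nondegenerate data and large $n$, we prove linear convergence of the graph and the embedding to the \emph{global} minimizer, at a rate independent of $n$ (Theorem~\ref{thm:global}). The hypotheses hold almost surely for a class of random data (Proposition~\ref{prop:random}).
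\item We give inputs on which the algorithm oscillates forever. They show that the graph step size of Theorem~\ref{thm:all} is nearly optimal and that the degree hypothesis of Theorem~\ref{thm:global} cannot be dropped (Proposition~\ref{prop:sharp}).
\end{itemize}

\textbf{Notations.} The Euclidean or Frobenius norm is $\|\cdot\|$, with inner product $\ip{\cdot}{\cdot}$, and the spectral norm is $\|\cdot\|_2$. For an $m\times n$ matrix, $\|\bZ\|_n=\|\bZ\|/\sqrt n$ is the root mean square of the column norms. The vector $\one\in\mathbb R^m$ and the matrix $\bE\in\mathbb R^{m\times n}$ consist of ones. The symbol $\le$ is entrywise, and $\preceq$ is the semidefinite order. Iterations are indexed by $t$.

\section{Related Work}

\subsection{Nonconvex ADMM}

Standard analyses offset the dual ascent by a large penalty parameter \cite{hong,lipong,wang}, and so does the analysis of linearized ADMM in \cite{yashtini}. Themelis and Patrinos \cite{themelis} found tight penalty bounds for exact ADMM with one arbitrary nonconvex term. Alcantara, Lee and Takeda \cite{alcantara} treated a related splitting with additional smooth and weakly concave terms. In 2026, Mei et al.\ \cite{mei} proved subsequential convergence for weakly convex problems, and Lin et al.\ \cite{lin} proved whole-sequence convergence and rates without a smooth block, under subtransversality. These results bound the penalty from below and conclude stationarity. Barber and Sidky \cite{barber} obtain convergence to a target point, up to a tolerance, under restricted strong convexity and with step sizes limited by the curvature of the linearized terms.

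In this paper, the penalty parameter is arbitrary. Compensating a slow dual variable by a short primal step is familiar from gradient descent ascent \cite{ljj}, and we quantify this trade-off by an exact identity. The passage from descent to finite length follows Attouch, Bolte and Svaiter \cite{ab,abs}.

\subsection{Quadratic Penalties and Trace Ratios}

Alternating gradient methods are usually analyzed with steps below the inverse block Lipschitz constants \cite{palm}. Aravkin, Drusvyatskiy and van Leeuwen \cite{aravkin} showed that minimizing out an auxiliary variable can remove the ill-conditioning of a quadratic penalty. Theirs is the earlier idea closest to Theorem~\ref{thm:global}. We also use the contraction property of Douglas--Rachford splitting \cite{lions,giselsson}, the eigenvalue description of trace-ratio solutions \cite{ngo}, and the curvature inequality for eigenspaces \cite{vu}. The forms we need are proved in the appendix.

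In this paper, the auxiliary variable receives only one projected gradient step. We show that this suffices at the implemented step length, and we identify the limit as a global minimizer.

\section{Methodology}

This section recalls the model and the algorithm of \cite{ling} and states our results. Table~\ref{tab:notation} lists the main symbols.

\begin{table}[ht]
\centering
\caption{Main notations}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Notation & Description\\
\midrule
$n,\ n_\ell,\ m,\ k$ & Numbers of samples, labeled samples, landmarks and clusters ($k\le m$)\\
$\mathbf X^{(v)},\ \mathbf U^{(v)}$ & Samples and landmarks of view $v$, stored as columns\\
$\bH,\ \bR,\ L_h$ & $\sum_v\mathbf U^{(v)\top}\mathbf U^{(v)}$,\quad $\sum_v\mathbf U^{(v)\top}\mathbf X^{(v)}$,\quad $\|\bH\|_2$\\
$\bZ\in\mathbb R^{m\times n},\ \bZ_\ell$ & Anchor graph and its $n_\ell$ labeled columns\\
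$\bd(\bZ),\ \bq,\ \mathbf D_\bq$ & Degrees $\bZ\bZ^\top\one$, their auxiliary copy, and $\diag(\bq)$\\
$\bA\in\mathbb R^{k\times m},\ \bP$ & Landmark embedding and its projector $\bA^\top\bA$\\
$\bL_M,\ \bL_C$ & Laplacians of the must-link and cannot-link graphs\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Unified Optimization Model}

Each of the $n_m$ ordered pairs of equally labeled samples has must-link weight $1/n_m$. Each of the $n_c$ ordered pairs with different labels has cannot-link weight $1/n_c$. For positive parameters $\beta,\lambda_0,\lambda_M,\lambda_Z,m_Z,\epsilon$ and $\epsilon_q\le C_q$, put
\begin{gather*}
\bL_f=\bI-\mathbf D_\bq^{-1/2}\bZ\bZ^\top\mathbf D_\bq^{-1/2}+\lambda_M\bZ_\ell\bL_M\bZ_\ell^\top,\qquad
\bL_d=\bZ_\ell\bL_C\bZ_\ell^\top+\tfrac{\epsilon}{k}\bI,\\
h(\bZ)=\tfrac12\sum\nolimits_v\|\mathbf X^{(v)}-\mathbf U^{(v)}\bZ\|^2,\qquad
\varphi(\bZ)=h(\bZ)+\lambda_Z\ip{\bE}{\bZ},\\
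g(\bA,\bZ,\bq)=\beta\,\frac{\ip{\bP}{\bL_f}}{\ip{\bP}{\bL_d}},\qquad
g_0(\bZ,\bq)=\frac{\lambda_0}{2}\|\bq-\bd(\bZ)\|^2,\qquad G=g+g_0 .
\end{gather*}
The model is
\begin{equation}\label{eq:model}
\min\ \Phi:=\varphi+G\quad\text{over}\quad \cS=\cS_0\times\cS_1\times\cS_2,
\end{equation}
where $\cS_0=\{\bA\bA^\top=\bI\}$, $\cS_1=\{0\le\bZ\le m_Z\}$ and $\cS_2=\{\epsilon_q\le\bq\le C_q\}$. Stationarity is measured by $\res=\dist(0,\nabla\Phi+N_\cS)$, where $N_\cS$ is the normal cone. Since $\Phi$ depends on $\bA$ only through $\bP$, uniqueness always refers to $(\bP,\bZ,\bq)$.

For fixed $(\bZ,\bq)$, the \emph{trace-ratio problem} minimizes $\ip{\bP}{\bL_f}/\ip{\bP}{\bL_d}$ over orthogonal projectors of rank $k$. Let $\rho$ be its value, and let $\mu_1\le\dots\le\mu_m$ be the eigenvalues of $\bL_f-\rho\bL_d$. We define the \emph{gap} as $\Gamma(\bZ,\bq)=\min\{1,\mu_{k+1}-\mu_k\}$, with $\Gamma=1$ if $k=m$. The solutions are exactly the minimizers of $\ip{\bP}{\bL_f-\rho\bL_d}$. Hence the solution is unique if and only if $\Gamma>0$.

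\subsection{Numerical Algorithm}

Let $\Pi_i$ be the projection onto $\cS_i$. From $\bZ^0\in\cS_1$, $\bq^0>0$ and any $\bB^0,\Lambda^0$, FSSMSC iterates
\begin{align}
\bA^{t+1}&\in\operatorname*{argmin}_{\bA\in\cS_0}g(\bA,\bZ^t,\bq^t),\qquad \bF^t=\nabla_\bZ G(\bA^{t+1},\bZ^t,\bq^t),\label{eq:A}\\
\bZ^{t+1}&=\Pi_1\big(\bZ^t-\eta_z[\bF^t+\lambda_Z\bE-\Lambda^t+\lambda(\bZ^t-\bB^t)]\big),\label{eq:Z}\\
\bq^{t+1}&=\Pi_2\big(\bq^t-\eta_q\nabla_\bq G(\bA^{t+1},\bZ^{t+1},\bq^t)\big),\label{eq:q}\\
\bB^{t+1}&=(\bH+\lambda\bI)^{-1}(\bR+\lambda\bZ^{t+1}-\Lambda^t),\qquad
\Lambda^{t+1}=\Lambda^t+\lambda(\bB^{t+1}-\bZ^{t+1}).\label{eq:B}
\end{align}
As in the analysis of \cite{ling}, step \eqref{eq:A} is exact. Ties may be broken arbitrarily. The \emph{standard start} of \cite{ling} is
\[
\bB^0=(\bH+\lambda\bI)^{-1}\bR,\quad \bZ^0=\Pi_1(\bB^0-\lambda_Z\bE/\lambda),\quad \bq^0=\bd(\bZ^0),\quad \Lambda^0=0 .
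\]
The \emph{decoupled run} $\bar\bZ^t$ is generated from the same $(\bZ^0,\bB^0,\Lambda^0)$ by \eqref{eq:Z} and \eqref{eq:B} with $\bF^t=0$ and $\eta_z=1/\lambda$. It is ordinary ADMM for the convex problem $\min_{\cS_1}\varphi$. When $\bH\succ0$, we denote the solution of that problem by $\bar\bZ$.

\subsection{Clustering Label Inference}

A sample receives the label of its nearest labeled sample in the embedding $\bA\bZ$. The squared distances are $(\mathbf z_i-\mathbf z_j)^\top\bP(\mathbf z_i-\mathbf z_j)$, where $\mathbf z_i$ is column $i$ of $\bZ$. If $(\bP^t,\bZ^t)$ converges, the label of a sample is therefore eventually constant, provided that its nearest labeled samples in the limit belong to one class.

\subsection{Complexity Analysis}

Each of $\bL_M,\bL_C$ is a diagonal matrix minus a matrix of rank at most $k$. Once $\bR$ and $(\bH+\lambda\bI)^{-1}$ are formed, an iteration thus takes $\mathcal O(m^2n)$ operations and one $m\times m$ trace-ratio problem. When $\|\bR-\Lambda^0\|_n$ is bounded, Theorem~\ref{thm:global} shows that $\mathcal O(\log(1/\varepsilon))$ iterations reduce the error in \eqref{eq:linear} to $\varepsilon$. For fixed $m$ and feature dimension, the total is $\mathcal O(n\log(1/\varepsilon))$ operations and $\mathcal O(\log(1/\varepsilon))$ subproblems whose size does not depend on $n$.

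\subsection{Convergence Analysis}

As in \cite{ling}, let $\hat L_Z$ and $\hat L_q$ be Lipschitz constants, uniform over $\cS$, of $\bZ\mapsto\nabla_\bZ G+\lambda\bZ$ and $\bq\mapsto\nabla_\bq G$. For the graph block we need only a number $L_G$ such that
\begin{equation}\label{eq:curv}
G(\bA,\bZ',\bq)\le G(\bA,\bZ,\bq)+\ip{\nabla_\bZ G(\bA,\bZ,\bq)}{\bZ'-\bZ}+\tfrac{L_G}{2}\|\bZ'-\bZ\|^2
\end{equation}
for all $(\bA,\bZ,\bq)\in\cS$ and $\bZ'\in\cS_1$.

\begin{lemma}\label{lem:curv}
Let $r^2=mnm_Z^2$ and $\nu=\max\{1/\epsilon_q,\lambda_M\|\bL_M\|_2\}$. Then \eqref{eq:curv} holds with $L_G=\hat L_Z-\lambda$, and also with
\[
L_G=6\lambda_0m\max\{r^2,C_q\}+\frac{6\beta\nu}{\epsilon}+\frac{12\beta\|\bL_C\|_2(k+\nu r^2)}{\epsilon^2}.
\]
\end{lemma}

Define the continuous increasing function
\[
\psi_\lambda(s)=\frac{3\lambda s}{2(\lambda+2s)}\quad(0\le s\le\lambda),\qquad
\psi_\lambda(s)=\frac{s^2}{\lambda}-\frac s2\quad(s\ge\lambda).
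\]

\begin{theorem}\label{thm:all}
Let $\lambda>0$ be arbitrary, and let $\eta_z,\eta_q>0$ satisfy
\begin{equation}\label{eq:steps}
\frac1{\eta_z}>\frac{L_G}{2}+\psi_\lambda(L_h),\qquad
\frac1{\eta_q}>\min\Big\{\frac{\hat L_q}{2},\ \lambda_0\Big(1+\frac{C_q}{2\epsilon_q}\Big)\Big\}.
\end{equation}
Then every run of \eqref{eq:A}--\eqref{eq:B} has the following properties.

(1) Put $\bY^t=\bZ^t-\bB^{t-1}$. There are $\bW\succ0$ and $c>0$ such that $\Psi^t=\Phi(\bA^t,\bZ^t,\bq^t)+\frac12\ip{\bY^t}{\bW\bY^t}$ is bounded below and, for $t\ge2$,
\[
\Psi^t-\Psi^{t+1}\ge c\,s_t^2,\qquad s_t:=\big(\|\bZ^{t+1}-\bZ^t\|^2+\|\bq^{t+1}-\bq^t\|^2+\|\bY^t\|^2\big)^{1/2}.
\]

(2) The sequence $(\bZ^t,\bq^t,\bB^t,\Lambda^t)$ has finite length and converges to some $(\bZ^*,\bq^*,\bZ^*,-\nabla h(\bZ^*))$. Every cluster point $\bA^*$ of $(\bA^t)$ solves the trace-ratio problem at $(\bZ^*,\bq^*)$, and $\res(\bA^*,\bZ^*,\bq^*)=0$. If $\Gamma(\bZ^*,\bq^*)>0$, then $\bP^t$ converges too.

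(3) For some $p>0$, the distance from $(\bZ^t,\bq^t,\bB^t,\Lambda^t)$ to its limit is $\mathcal O(t^{-p})$, and $\min_{1\le j\le t}\res(\bA^j,\bZ^j,\bq^j)=\mathcal O(t^{-1-p})$.
\end{theorem}

If $\lambda\ge L_h$, then $\psi_\lambda(L_h)\le\lambda/2$. Taking $L_G=\hat L_Z-\lambda$, we see that \eqref{eq:steps} then holds whenever $\eta_z<2/\hat L_Z$ and $\eta_q<2/\hat L_q$. So \eqref{eq:steps} is strictly weaker than \eqref{eq:old}. The dependence on the safeguards $\epsilon,\epsilon_q$, both $10^{-5}$ in the implementation, also improves. The constants of \cite{ling} make $1/\eta_z$ and $1/\eta_q$ of order $\epsilon^{-4}\epsilon_q^{-1}$ and $\epsilon^{-1}\epsilon_q^{-5}$. Here the orders are $\epsilon^{-2}\epsilon_q^{-1}$ and $\epsilon_q^{-1}$.

We now turn to the implemented step sizes.

\begin{assumption}\label{ass}
For some $\delta\in(0,1)$:

(a) $\delta\bI\preceq\bH\preceq\delta^{-1}\bI$ and $\|\bL_M\|_2,\|\bL_C\|_2\le1/(\delta n)$;

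(b) the decoupled run satisfies $\epsilon_q+\delta n\le\bd(\bar\bZ^t)\le C_q-\delta n$ for all $t\ge0$.
\end{assumption}

Positive definiteness of $\bH$ means that the concatenated landmarks are linearly independent. Since $\|\bL_M\|_2\le2n_\ell/n_m$ and $\|\bL_C\|_2\le2n_\ell/n_c$, the remaining bounds in (a) hold when a fixed fraction of the samples is labeled and no class holds almost all labels. Part (b) concerns only the convex problem. Nothing is assumed about the nonconvex trajectory. Put
\[
\bar\Gamma=\Gamma(\bar\bZ,\bd(\bar\bZ)),\qquad
\varrho_0=\max\Big\{\frac{\lambda}{\lambda+\delta},\frac1{1+\lambda\delta}\Big\}<1 .
\]

\begin{theorem}\label{thm:global}
Let $\lambda,\lambda_0>0$ be arbitrary, $\eta_z=1/\lambda$, $\eta_q=1/\lambda_0$ and $\bq^0=\bd(\bZ^0)$. Suppose that Assumption~\ref{ass} holds, and fix $\varrho\in(\varrho_0,1)$. There are $c_0,C>0$, depending only on $\delta,\varrho,m,k,\lambda,\lambda_0,\lambda_M,m_Z,\epsilon,\epsilon_q$, such that the following hold whenever $0<\beta\le c_0\bar\Gamma n$.

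(1) $\Phi$ has a unique minimizer $(\bP^*,\bZ^*,\bq^*)$ on $\cS\cap\{\bq\ge\delta n/2\}$.

(2) For all $t\ge1$,
\begin{equation}\label{eq:linear}
\|\bZ^t-\bZ^*\|_n+\|\bB^t-\bZ^*\|_n+\frac{\|\bq^t-\bq^*\|}{n}+\bar\Gamma\|\bP^{t+1}-\bP^*\|
\le C\big(1+\|\bR-\Lambda^0\|_n\big)\varrho^{\,t}.
\end{equation}

(3) If also $\beta\le c_0\sqrt n$, then $(\bP^*,\bZ^*,\bq^*)$ is the unique global minimizer of \eqref{eq:model}.
\end{theorem}

For fixed $\beta$, both smallness conditions hold for large $n$ as long as $n\bar\Gamma\to\infty$.

The step $\eta_z=1/\lambda$ lies far outside the range of block descent. If $\bq=\bd(\bZ)\ge\delta n$, the second derivative of $g_0$ in the direction $\bZ/\|\bZ\|$ is $4\lambda_0\|\bd(\bZ)\|^2/\|\bZ\|^2$. This is at least $4\lambda_0\delta n$, because $\|\bZ\|^2\le\one^\top\bd(\bZ)$. A condition based on the block Lipschitz constant of the penalty therefore forces $\eta_z=\mathcal O(1/n)$.

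All proofs are given in the appendix.

\section{Examples}

This section examines the hypotheses on three families of inputs. The examples are analytical.

\subsection{Random Data}

\begin{proposition}\label{prop:random}
Let the samples and their classes be i.i.d. Suppose that the concatenated feature vector has full support and a finite second moment, and that each of the $k\ge2$ classes has positive probability. Fix landmarks with $\bH\succ0$, and label the first $\lceil\alpha n\rceil$ samples, where $0<\alpha\le1$. Let $C_q\ge(1+mm_Z^2)n$, keep the other model parameters and $\lambda$ fixed, and use the standard start. Then the following hold almost surely.

(1) Assumption~\ref{ass} holds for all large $n$ with a fixed $\delta$, and $\|\bR\|_n$ is bounded.

(2) The matrices $\bL_f,\bL_d$ at $(\bar\bZ,\bd(\bar\bZ))$ have deterministic limits. If the limiting trace-ratio problem has a unique solution, then for $\eta_z=1/\lambda$ and $\eta_q=1/\lambda_0$ all conclusions of Theorem~\ref{thm:global} hold for all large $n$.
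\end{proposition}

\subsection{Sharpness of the Graph Step Size}

\begin{proposition}\label{prop:sharp}
Let $m\ge2$, $m_Z=1$, $C_q=n$, $\bH=\lambda\bI$ and $\|\bL_M\|_2,\|\bL_C\|_2=\mathcal O(1/n)$. Fix the other model parameters, $\lambda$, and numbers $\alpha,\bar\eta>0$. The following hold for all large $n$.

(1) If $\alpha<1/(3\lambda_0m^2)$, every $\eta_z\le\alpha/n$ satisfies the first condition in \eqref{eq:steps}.

(2) If $\alpha>1/(\lambda_0m(3m-1))$, then for every $\eta_z\in[\alpha/n,\bar\eta]$ there are samples and landmarks for which the standard start gives $\inf_{t\ge1}\|\bZ^{t+1}-\bZ^t\|>0$, for every $\eta_q\in(0,\bar\eta]$.
\end{proposition}

For $m=500$, the value mostly used in \cite{ling}, the two thresholds differ by less than $0.1\%$. Part (2) includes $\eta_z=1/\lambda$ and $\eta_q=1/\lambda_0$. With these steps and $k=m$, the example meets every hypothesis of Theorem~\ref{thm:global} except Assumption~\ref{ass}(b).

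\subsection{Sensitivity to the Degree Step Size}

The choice $\eta_q=1/\lambda_0$ matters already in the limiting case $\beta=0$. Take $\bH=\lambda\bI$, $\eta_z=1/\lambda$, $\eta_q=\theta/\lambda_0$ and $\bR=(\lambda\bar z+\lambda_Z)\bE$, where $0<\bar z<m_Z$ and $\epsilon_q<mn\bar z^2<C_q$. On points $(z\bE,q\one)$ near the minimizer, and for $t\ge1$, identity \eqref{eq:reduced} below gives
\[
z^+=\bar z-\frac{2m\lambda_0}{\lambda}z(mnz^2-q),\qquad q^+=(1-\theta)q+\theta mn(z^+)^2 .
\]
The Jacobian determinant at the minimizer is $-4(1-\theta)\lambda_0m^2\bar z^2n/\lambda$. For fixed $\bar z$ and any fixed $\theta\ne1$, the minimizer is therefore linearly unstable when $n$ is large.

\section{Conclusion}

FSSMSC converges for every penalty parameter, under a graph step-size bound that is nearly optimal in the worst case. With its implemented step sizes and on large nondegenerate data, it finds the global minimizer at a linear rate independent of $n$. The second result is perturbative. We have not optimized $c_0$, which deteriorates with $\epsilon$ and $\epsilon_q$, and we do not claim that the benchmarks of \cite{ling} meet its smallness conditions.

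\appendix
\section{Proofs of Lemma~\ref{lem:curv} and Theorem~\ref{thm:all}}

We record some identities, prove the main statements, and then supply the supporting lemmas. Put $\bT=\bH(\bH+\lambda\bI)^{-1}$, so that $0\preceq\bT\prec\bI$. For $t\ge1$, \eqref{eq:B} gives $\Lambda^t=\bR-\bH\bB^t=-\nabla h(\bB^t)$, as noted in \cite{ling}. Hence, for $t\ge1$,
\begin{equation}\label{eq:reduced}
\begin{aligned}
\bZ^{t+1}&=\Pi_1\big(\bZ^t-\eta_z[\nabla_\bZ\Phi(\bA^{t+1},\bZ^t,\bq^t)+(\lambda\bI-\bH)(\bZ^t-\bB^t)]\big),\\
\bB^{t+1}&=\bT\bB^t+(\bI-\bT)\bZ^{t+1}.
\end{aligned}
\end{equation}
With $\Delta^t=\bZ^{t+1}-\bZ^t$, it follows for $t\ge2$ that
\begin{equation}\label{eq:lag}
\bZ^t-\bB^t=\bT\bY^t,\qquad \bY^{t+1}=\bT\bY^t+\Delta^t,\qquad \bB^{t+1}-\bB^t=(\bI-\bT)\bY^{t+1}.
\end{equation}

We use the \L ojasiewicz inequality of \cite[Theorem 3.1]{bdl} in the following form. Let $f$ be semialgebraic, have closed domain and be continuous on it. Let $0\in\partial f(\bar u)$, where $\partial$ is the limiting subdifferential. Then there are $\vartheta\in(0,1)$ and $C$ such that $|f(u)-f(\bar u)|^\vartheta\le C\dist(0,\partial f(u))$ for all $u$ in the domain near $\bar u$.

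\begin{proof}[Proof of Lemma~\ref{lem:curv}]
The first value follows from the descent lemma for $G+\frac\lambda2\|\bZ\|^2$. For the second, we bound the second derivative along a unit direction in $\bZ$, writing primes for such derivatives.

We have $\|\bd'\|\le2\sqrt m\,r$, $\|\bd''\|\le2\sqrt m$ and $0\le\bd\le r^2$. Thus
\[
g_0''=\lambda_0\big(\|\bd'\|^2+\ip{\bd-\bq}{\bd''}\big)\le6\lambda_0m\max\{r^2,C_q\}.
\]
Write $u=\ip{\bP}{\bL_f}$, $w=\ip{\bP}{\bL_d}$ and $b=\|\bL_C\|_2$. The quadratic form $u-k$ is a difference of two positive semidefinite forms of norm at most $\nu$. So $|u|\le k+\nu r^2$, $|u'|\le2\nu r$ and $|u''|\le2\nu$. The form $w-\epsilon$ is positive semidefinite of norm at most $b$. So $w\ge\epsilon$, $(w')^2\le4bw$ and $0\le w''\le2b$. Therefore
\[
\Big(\frac uw\Big)''=\frac{u''}{w}-\frac{2u'w'}{w^2}+u\Big(\frac{2(w')^2}{w^3}-\frac{w''}{w^2}\Big)
\le\frac{2\nu}{\epsilon}+\frac{8\nu r\sqrt b}{\epsilon^{3/2}}+\frac{8b(k+\nu r^2)}{\epsilon^2}.
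\]
The inequality $8r\sqrt{b/\epsilon}\le4+4r^2b/\epsilon$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
In this proof, $C$ denotes constants independent of $t$.

\emph{Part (1).} Step \eqref{eq:A} does not increase $\Phi$. Adding Lemmas~\ref{lem:Z} and~\ref{lem:q} gives the descent inequality, and $\Psi^t\ge\min_\cS\Phi$. Thus $\Psi^t$ decreases to some $\Psi^\infty$, and $s_t\to0$.

\emph{Part (2).} For $t\ge2$, the optimality conditions of the three updates show that
\begin{gather*}
-\nabla_\bA\Phi(\bA^{t+1},\bZ^t,\bq^t),\qquad
-\Delta^t/\eta_z-\nabla_\bZ\Phi(\bA^{t+1},\bZ^t,\bq^t)-(\lambda\bI-\bH)\bT\bY^t,\\
-(\bq^{t+1}-\bq^t)/\eta_q-\nabla_\bq\Phi(\bA^{t+1},\bZ^{t+1},\bq^t)
\end{gather*}
are normal to $\cS_0,\cS_1,\cS_2$ at $\bA^{t+1},\bZ^{t+1},\bq^{t+1}$, respectively. Since $\nabla\Phi$ is Lipschitz on the compact set $\cS$,
\begin{equation}\label{eq:res}
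\res(\bA^{t+1},\bZ^{t+1},\bq^{t+1})\le Cs_t .
\end{equation}
The difference $\bA^{t+1}-\bA^t$ does not appear, which is why no gap is needed.

Let $\Psi(\bA,\bZ,\bq,\bY)=\Phi+\frac12\ip{\bY}{\bW\bY}$ on $\cS\times\mathbb R^{m\times n}$, and $\Psi=+\infty$ elsewhere. This function is semialgebraic and continuous on its closed domain. The points $u^t=(\bA^t,\bZ^t,\bq^t,\bY^t)$ are bounded. By \eqref{eq:lag} and \eqref{eq:res}, $\dist(0,\partial\Psi(u^{t+1}))\le Cs_t$. So all cluster points are critical, with value $\Psi^\infty$.

Cover the compact set of cluster points by finitely many \L ojasiewicz neighborhoods, and put $e_t=\Psi^t-\Psi^\infty$. Enlarging the exponent if necessary, we find $\vartheta\in(1/2,1)$ such that, for large $t$,
\begin{equation}\label{eq:KL}
e_t\le1,\qquad e_t^\vartheta\le Cs_{t-1},\qquad cs_t^2\le e_t-e_{t+1}.
\end{equation}
If some $e_t$ with $t\ge2$ vanishes, then $s_j=0$ for $j\ge t$, and the length and rate claims are immediate. Otherwise concavity gives
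\[
e_t^{1-\vartheta}-e_{t+1}^{1-\vartheta}\ge(1-\vartheta)e_t^{-\vartheta}(e_t-e_{t+1})\ge s_t^2/(Cs_{t-1}).
\]
Hence $2s_t\le s_{t-1}+C(e_t^{1-\vartheta}-e_{t+1}^{1-\vartheta})$. Summation yields
\begin{equation}\label{eq:tail}
\sum\nolimits_{j\ge t}s_j\le s_{t-1}+Ce_t^{1-\vartheta}\le Ce_{t-1}^{1-\vartheta}.
\end{equation}
Together with \eqref{eq:lag} and $\Lambda^t=-\nabla h(\bB^t)$, this proves finite length and the form of the limit. Passing to the limit in \eqref{eq:A} and \eqref{eq:res} proves the claims on $\bA^*$. If the gap at the limit is positive, the bounded sequence $\bP^t$ has only one cluster point.

\emph{Part (3).} By \eqref{eq:KL}, $e_{t+1}^{2\vartheta}\le C(e_t-e_{t+1})$. Put $a=2\vartheta-1$. If $e_{t+1}\ge e_t/2$, then
\[
e_{t+1}^{-a}-e_t^{-a}\ge ae_t^{-2\vartheta}(e_t-e_{t+1})\ge a/(4C).
\]
Otherwise $e_{t+1}^{-a}-e_t^{-a}\ge2^a-1$. So $e_t=\mathcal O(t^{-1/a})$, and \eqref{eq:tail} gives the distance bound with $p=(1-\vartheta)/a$. It also gives $\min_{t/2\le j<t}s_j=\mathcal O(t^{-1-p})$, and \eqref{eq:res} completes the proof.
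\end{proof}

\begin{lemma}[descent in the $\bZ$ update]\label{lem:Z}
Under the first condition in \eqref{eq:steps}, there are $\bW\succ0$ and $c>0$ such that, for $t\ge2$,
\[
\Phi(\bA^{t+1},\bZ^{t+1},\bq^t)+\tfrac12\ip{\bY^{t+1}}{\bW\bY^{t+1}}
\le\Phi(\bA^{t+1},\bZ^t,\bq^t)+\tfrac12\ip{\bY^t}{\bW\bY^t}-c\big(\|\Delta^t\|^2+\|\bY^t\|^2\big).
\]
\end{lemma}

\begin{proof}
The projection inequality for \eqref{eq:reduced}, with \eqref{eq:lag}, reads
\[
\ip{\nabla_\bZ\Phi(\bA^{t+1},\bZ^t,\bq^t)+(\lambda\bI-\bH)\bT\bY^t}{\Delta^t}\le-\|\Delta^t\|^2/\eta_z .
\]
By \eqref{eq:curv}, the change in $\Phi$ is therefore at most
\begin{equation}\label{eq:change}
-\Big(\frac1{\eta_z}-\frac{L_G}2\Big)\|\Delta^t\|^2+\frac12\ip{\Delta^t}{\bH\Delta^t}-\ip{(\lambda\bI-\bH)\bT\bY^t}{\Delta^t}.
\end{equation}
Work in an orthonormal eigenbasis of $\bH$. For an eigenvalue $s$, put $\tau=s/(s+\lambda)$. Let $\sigma=1$ if $s\le\lambda$, and $\sigma=-1$ otherwise. Corresponding entries $y,y^+,x$ of $\bY^t,\bY^{t+1},\Delta^t$ satisfy $y^+=\tau y+x$. Expanding both sides verifies the identity
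\[
-\sigma yx+\frac{(y^+)^2-y^2}{2}=\frac{x^2}{1+\sigma\tau}-\frac{1-\tau^2}{2}\Big(y+\frac{\sigma x}{1+\sigma\tau}\Big)^2 .
\]
Multiply it by $|\lambda-s|\tau$, and observe that
\[
\frac s2+\frac{|\lambda-s|\tau}{1+\sigma\tau}=\psi_\lambda(s)\le\psi_\lambda(L_h).
\]
Let $\bW_0\succeq0$ have the eigenvalues $|\lambda-s|\tau$ in this basis. Summing over the entries and using \eqref{eq:change}, we see that $\Phi+\frac12\ip{\bY}{\bW_0\bY}$ decreases by at least $c_1\|\Delta^t\|^2$, where $c_1=1/\eta_z-L_G/2-\psi_\lambda(L_h)>0$.

With $\bar\tau=\|\bT\|_2<1$, convexity of the square gives $\|\bY^{t+1}\|^2\le\bar\tau\|\bY^t\|^2+\|\Delta^t\|^2/(1-\bar\tau)$. The claim follows with $\bW=\bW_0+c_1(1-\bar\tau)\bI$ and $c=c_1(1-\bar\tau)^2/2$.
\end{proof}

\begin{lemma}[descent in the $\bq$ update]\label{lem:q}
Under the second condition in \eqref{eq:steps}, there is $c>0$ such that, for all $(\bA,\bZ,\bq)\in\cS$, the point $\bq^+=\Pi_2(\bq-\eta_q\nabla_\bq G)$ satisfies
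\[
G(\bA,\bZ,\bq^+)\le G(\bA,\bZ,\bq)-c\|\bq^+-\bq\|^2 .
\]
\end{lemma}

\begin{proof}
Put $\mathbf x=\bq^+-\bq$. Since $\cS_2$ is a box, the projection inequality holds in each coordinate:
\begin{equation}\label{eq:proj}
\big(\partial_{q_i}g+\lambda_0(q_i-d_i)\big)x_i\le-x_i^2/\eta_q .
\end{equation}
If $1/\eta_q>\hat L_q/2$, the descent lemma finishes the proof.

Otherwise, note that $g$ is concave in $\mathbf v=\bq^{-1/2}$, being a constant minus a positive multiple of $\|\bA\diag(\mathbf v)\bZ\|^2$. Put $b_i=\sqrt{q_i^+/q_i}$ and $\omega_i=2/(b_i(b_i+1))$. Since $\partial_{v_i}g=-2q_i^{3/2}\partial_{q_i}g$, the tangent inequality in $\mathbf v$ bounds the change in $g$ by $\sum_i\omega_ix_i\,\partial_{q_i}g$. By \eqref{eq:proj}, the change in $G$ is at most
\[
\sum\nolimits_i\Big[-\frac{\omega_i}{\eta_q}x_i^2+\lambda_0(1-\omega_i)(q_i-d_i)x_i+\frac{\lambda_0}{2}x_i^2\Big].
\]
We have $(1-\omega_i)x_i\ge0$, $d_i\ge0$ and $x_i=q_i(b_i^2-1)$. Hence
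\[
(1-\omega_i)(q_i-d_i)x_i\le(1-\omega_i)q_ix_i=\frac{b_i+2}{2(b_i+1)}\,\omega_ix_i^2\le\omega_ix_i^2 .
\]
Also $1/\omega_i\le C_q/\epsilon_q$. The claim follows with $c=\frac{\epsilon_q}{C_q}\big(\frac1{\eta_q}-\lambda_0-\frac{\lambda_0C_q}{2\epsilon_q}\big)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:global}}

In this section, $C$ denotes constants that depend only on the quantities listed in the theorem, and $c_0\le1$ is chosen last. Put
\[
\kappa=\beta/n,\qquad \bK=\bI-2\bT=(\lambda\bI-\bH)(\lambda\bI+\bH)^{-1},\qquad \bS^t=\bB^t-\Lambda^t/\lambda .
\]
On $\cS_1$ we have $\|\bZ\|_n\le\sqrt m\,m_Z$. Writing $\gamma=\lambda_0(\bd(\bZ)-\bq)$, we obtain
\begin{equation}\label{eq:d}
\|\bd(\bZ)-\bd(\bZ')\|\le Cn\|\bZ-\bZ'\|_n,\quad
\nabla_\bZ g_0=(\gamma\one^\top+\one\gamma^\top)\bZ,\quad \|\nabla_\bZ g_0\|_n\le C\|\gamma\| .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
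\emph{Step 1: the degrees are never clipped.} Let $C_1$ be the constant of Lemma~\ref{lem:scale}(a), and let $\gamma^t=\lambda_0(\bd(\bZ^t)-\bq^t)$. We show by induction that
\begin{equation}\label{eq:induct}
\bq^t\ge\delta n/2,\qquad \|\gamma^t\|\le C_1\kappa .
\end{equation}
This holds for $t=0$, since $\bq^0=\bd(\bar\bZ^0)$ and $\gamma^0=0$. Suppose that it holds up to time $t$. By Lemma~\ref{lem:scale}(a) and \eqref{eq:d}, $\|\bF^j\|_n\le C\kappa$ for $j\le t$. Compare the run with the decoupled run by Lemma~\ref{lem:DR}, and sum a geometric series. This gives $\|\bZ^{t+1}-\bar\bZ^{t+1}\|_n\le C\kappa$, with $C$ independent of $t$.

Because $\eta_q=1/\lambda_0$, the argument of $\Pi_2$ in \eqref{eq:q} equals
\[
\bd(\bZ^{t+1})-\nabla_\bq g(\bA^{t+1},\bZ^{t+1},\bq^t)/\lambda_0 .
\]
This vector lies within $C\kappa n\le\delta n/2$ of $\bd(\bar\bZ^{t+1})$. By Assumption~\ref{ass}(b), it belongs to $\cS_2$ and is at least $\delta n/2$. The projection is thus inactive, and
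\begin{equation}\label{eq:cancel}
\gamma^{t+1}=\nabla_\bq g(\bA^{t+1},\bZ^{t+1},\bq^t).
\end{equation}
This proves \eqref{eq:induct} at time $t+1$.

\emph{Step 2: a minimizer is a fixed point with a gap.} By Lemma~\ref{lem:DR}, $\bar\bZ^t\to\bar\bZ$. So $\bd(\bar\bZ)$ obeys the bounds of Assumption~\ref{ass}(b). Let $(\bA^*,\bZ^*,\bq^*)$ be any minimizer of $\Phi$ on the compact set $\cS\cap\{\bq\ge\delta n/2\}$, and compare it with $(\bA^*,\bar\bZ,\bd(\bar\bZ))$. Strong convexity of $\varphi$ and the bound $|g|\le C\beta$ give
\[
\frac{\delta n}{2}\|\bZ^*-\bar\bZ\|_n^2+\frac{\lambda_0}{2}\|\bq^*-\bd(\bZ^*)\|^2\le C\kappa n .
\]
By \eqref{eq:d}, $\|\bq^*-\bd(\bar\bZ)\|\le Cn\sqrt\kappa<\delta n/2$. No constraint on $\bq^*$ is therefore active. With $\bF^*=\nabla_\bZ G(\bA^*,\bZ^*,\bq^*)$, the first-order conditions are
\[
\gamma^*:=\lambda_0(\bd(\bZ^*)-\bq^*)=\nabla_\bq g(\bA^*,\bZ^*,\bq^*),\qquad
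\bZ^*=\Pi_1\big(\bZ^*-(\nabla\varphi(\bZ^*)+\bF^*)/\lambda\big).
\]
Hence $\|\gamma^*\|+\|\bF^*\|_n\le C\kappa$. The last part of Lemma~\ref{lem:DR} and \eqref{eq:d} now improve our bounds to
\[
\|\bZ^*-\bar\bZ\|_n+\|\bq^*-\bd(\bar\bZ)\|/n\le C\kappa .
\]
Since $\kappa\le c_0\bar\Gamma$, Lemma~\ref{lem:scale}(b) gives $\Gamma(\bZ^*,\bq^*)\ge\bar\Gamma-C\kappa\ge\bar\Gamma/2$. By minimality, $\bP^*$ solves the trace-ratio problem at $(\bZ^*,\bq^*)$.

\emph{Step 3: linear convergence.} Put $\zeta=\sqrt{\kappa/\bar\Gamma}\le\sqrt{c_0}$ and $\bS^*=\bZ^*-(\bR-\bH\bZ^*)/\lambda$. For $t\ge1$, define
\[
a_t=\|\bS^t-\bS^*\|_n,\qquad y_t=\|\bZ^t-\bZ^*\|_n+\|\gamma^t-\gamma^*\|/\zeta .
\]
From $\bq^t=\bd(\bZ^t)-\gamma^t/\lambda_0$, \eqref{eq:d} and Lemma~\ref{lem:scale}(b), we get
\begin{equation}\label{eq:qP}
\|\bq^t-\bq^*\|/n\le Cy_t,\qquad \|\bP^{t+1}-\bP^*\|\le Cy_t/\bar\Gamma .
\end{equation}
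Lemma~\ref{lem:scale}(a), \eqref{eq:d} and \eqref{eq:cancel} then give
\begin{align*}
\|\bF^t-\bF^*\|_n&\le C\zeta^2y_t+C\|\gamma^t-\gamma^*\|+C\|\gamma^*\|\,\|\bZ^t-\bZ^*\|_n\le C\zeta y_t,\\
\|\gamma^{t+1}-\gamma^*\|&\le C\zeta^2\big(y_t+\|\bZ^{t+1}-\bZ^*\|_n\big).
\end{align*}
Apply Lemma~\ref{lem:DR} to the run and the constant run at $\bZ^*$. For small $c_0$, we obtain
\[
a_{t+1}\le\varrho_0a_t+C\zeta y_t,\qquad y_{t+1}\le2a_t+C\zeta y_t .
\]
Let $w=(\varrho-\varrho_0)/2$, and take $c_0$ so small that $C(1+w)\zeta\le\varrho w$. Then
\[
a_{t+1}+wy_{t+1}\le\varrho\,(a_t+wy_t).
\]
Since $\bS^1=\bZ^1-\Lambda^0/\lambda$, we have $a_1\le C(1+\|\bR-\Lambda^0\|_n)$. By \eqref{eq:induct}, $y_1\le C$. Finally, $\bB^t-\bZ^*=(\bI-\bT)(\bS^t-\bS^*)$. Together with \eqref{eq:qP}, this proves part (2). The run converges to every minimizer chosen in Step 2, so that minimizer is unique. This proves part (1).

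\emph{Step 4: global optimality.} We use a lower bound similar to one in the proof of \cite[Theorem 1]{ling}. For $\bZ\ge0$, the matrix $\diag(\bd(\bZ))-\bZ\bZ^\top$ is a graph Laplacian and so is positive semidefinite. Hence $\bL_f\succeq\diag(1-d_i/q_i)$. On all of $\cS$, it follows that
\[
g\ge-\frac{k\beta}{\epsilon\epsilon_q}\|\bq-\bd(\bZ)\|,\qquad
G\ge\frac{\lambda_0}{4}\|\bq-\bd(\bZ)\|^2-C\beta^2 .
\]
Let $(\bA,\bZ,\bq)$ be a global minimizer, and let $\beta\le c_0\sqrt n$. Comparison with $(\bA,\bar\bZ,\bd(\bar\bZ))$ gives
\[
\frac{\delta n}{2}\|\bZ-\bar\bZ\|_n^2+\frac{\lambda_0}{4}\|\bq-\bd(\bZ)\|^2\le C(\beta+\beta^2)\le Cc_0n .
\]
Thus $\|\bq-\bd(\bar\bZ)\|\le Cn\sqrt{c_0}\le\delta n/2$, and so $\bq\ge\delta n/2$. Part (3) now follows from part (1).
\end{proof}

\begin{lemma}[bounds independent of $n$]\label{lem:scale}
Assume $\|\bL_M\|_2,\|\bL_C\|_2\le1/(\delta n)$. Let $\bA,\bA'\in\cS_0$, $\bZ,\bZ'\in\cS_1$ and $\bq,\bq'\ge\delta n/2$, and put $D=\|\bZ-\bZ'\|_n+\|\bq-\bq'\|/n$.

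(a) We have $|g|\le C\beta$ and $\|\nabla_\bZ g\|_n+\|\nabla_\bq g\|\le C\kappa$. In the same norms, the gradients at $(\bA,\bZ,\bq)$ and $(\bA',\bZ',\bq')$ differ by at most $C\kappa(\|\bP-\bP'\|+D)$.

(b) We have $|\Gamma(\bZ,\bq)-\Gamma(\bZ',\bq')|\le CD$. If $\bP,\bP'$ solve the respective trace-ratio problems, then $\Gamma(\bZ,\bq)\|\bP-\bP'\|\le CD$.
\end{lemma}

\begin{proof}
(a) In the variables $\hat\bZ=\bZ/\sqrt n$ and $\hat\bq=\bq/n$,
\[
\bL_f=\bI-\mathbf D_{\hat\bq}^{-1/2}\hat\bZ\hat\bZ^\top\mathbf D_{\hat\bq}^{-1/2}+\lambda_M\hat\bZ_\ell(n\bL_M)\hat\bZ_\ell^\top,\qquad
\bL_d=\hat\bZ_\ell(n\bL_C)\hat\bZ_\ell^\top+\tfrac\epsilon k\bI .
\]
Consider the convex set given by $\|\hat\bZ\|\le\sqrt m\,m_Z$, $\hat\bq\ge\delta/2$, $0\preceq\bP\preceq\bI$ and $\operatorname{Tr}\bP=k$. The quadratic maps of $\hat\bZ$ above come from bilinear maps of norm at most $1/\delta$. The functions $\hat q_i^{-1/2}$ and their first two derivatives are bounded, and $\ip{\bP}{\bL_d}\ge\epsilon$. By the product and quotient rules, $\bL_f$, $\bL_d$ and $\hat g=g/\beta$ are bounded by $C$ on this set, as are their first two derivatives in $(\bP,\hat\bZ,\hat\bq)$. The claim follows from $\nabla_\bZ g=\kappa\sqrt n\,\nabla_{\hat\bZ}\hat g$ and $\nabla_\bq g=\kappa\nabla_{\hat\bq}\hat g$.

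(b) The value $\rho$ is a minimum of uniformly bounded and uniformly Lipschitz functions of $(\hat\bZ,\hat\bq)$. Hence $\bN=\bL_f-\rho\bL_d$ satisfies $\|\bN-\bN'\|\le CD$, and Weyl's inequality gives the first claim.

For the second, we may assume $k<m$ and $\Gamma(\bZ,\bq)>0$. In an eigenbasis of $\bN$, the matrix $\bP$ projects onto the first $k$ coordinates. The diagonal entries of $\bP'$ lie in $[0,1]$ and sum to $k$. So
\[
\ip{\bN}{\bP'-\bP}\ge(\mu_{k+1}-\mu_k)\sum\nolimits_{i>k}P'_{ii}=\tfrac12(\mu_{k+1}-\mu_k)\|\bP'-\bP\|^2 .
\]
Since $\ip{\bN'}{\bP'-\bP}\le0$, the left side is at most $\|\bN-\bN'\|\,\|\bP'-\bP\|$.
\end{proof}

\begin{lemma}[contraction with forcing]\label{lem:DR}
Assume $\delta\bI\preceq\bH\preceq\delta^{-1}\bI$. Let two runs obey \eqref{eq:Z} and \eqref{eq:B} with $\eta_z=1/\lambda$ and arbitrary forcing terms $\bF^t,\tilde\bF^t$. Then, for $t\ge1$,
\begin{align*}
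\|\bZ^{t+1}-\tilde\bZ^{t+1}\|_n&\le\|\bS^t-\tilde\bS^t\|_n+\|\bF^t-\tilde\bF^t\|_n/\lambda,\\
\|\bS^{t+1}-\tilde\bS^{t+1}\|_n&\le\varrho_0\|\bS^t-\tilde\bS^t\|_n+\|\bF^t-\tilde\bF^t\|_n/\lambda .
\end{align*}
The same holds for $t=0$ if the runs share $(\bB^0,\Lambda^0)$. Moreover, $\bar\bZ^t\to\bar\bZ$. If $\bZ=\Pi_1(\bZ-(\nabla\varphi(\bZ)+\bF)/\lambda)$, then $(\bZ,\bZ,\bR-\bH\bZ)$ is a constant run with forcing $\bF$, and $\|\bZ-\bar\bZ\|_n\le C\|\bF\|_n$.
\end{lemma}

\begin{proof}
With $\bV^t=\bB^t+\Lambda^t/\lambda$, the updates give
\[
\bZ^{t+1}=\Pi_1\big(\bV^t-(\lambda_Z\bE+\bF^t)/\lambda\big),\qquad
\bS^{t+1}=\bZ^{t+1}-\Lambda^t/\lambda=\tfrac12\bS^t+\tfrac12(2\bZ^{t+1}-\bV^t).
\]
For $t\ge1$, the relation $\Lambda^t=\bR-\bH\bB^t$ implies $\bV^t-\tilde\bV^t=\bK(\bS^t-\tilde\bS^t)$. For a shared start, both sides vanish at $t=0$. The maps $\Pi_1$ and $2\Pi_1-\mathrm{id}$ are nonexpansive. Changing the forcing alone moves $\bZ^{t+1}$ by at most $\|\bF^t-\tilde\bF^t\|_n/\lambda$. Since $(1+\|\bK\|_2)/2\le\varrho_0$, both inequalities follow.

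Substitution verifies the claim on constant runs. In particular, $\bar\bZ$ gives a constant run with zero forcing. Comparing it with the decoupled run gives $\bar\bZ^t\to\bar\bZ$. Comparing it with the constant run at $\bZ$ bounds the difference of the $\bS$ variables by $\|\bF\|_n/(\lambda(1-\varrho_0))$. The first inequality then gives the last claim.
\end{proof}

\section{Proofs of Propositions~\ref{prop:random} and~\ref{prop:sharp}}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
(1) By the strong law of large numbers, $\|\bR\|_n$ is bounded and $n_m,n_c$ are of order $n^2$. This gives Assumption~\ref{ass}(a). Also $\bd(\bZ)\le mnm_Z^2\le C_q-n$ on $\cS_1$. It remains to bound the degrees from below.

The decoupled run acts on each column separately. Let $\mathbf r$ be a column of $\bR$, and let $\mathbf z^t,\mathbf b^t,\mathbf v^t$ be the corresponding columns of $\bar\bZ^t$, $\bar\bB^t$ and $\bar\bB^t+\bar\Lambda^t/\lambda$. For $t\ge1$,
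\[
\mathbf b^t=\bT^{t-1}(\bH+\lambda\bI)^{-1}\mathbf r+\sum\nolimits_{j=1}^t\bT^{t-j}(\bI-\bT)\mathbf z^j ,
\]
where the superscripts on $\bT$ are powers. The sum is bounded uniformly in $t$ and $\mathbf r$. Hence $\mathbf v^t=\mathbf M_t\mathbf r+\mathcal O(1)$, where $\mathbf M_0=(\bH+\lambda\bI)^{-1}$ and $\mathbf M_t=(\bI+\bK\bT^{t-1})/\lambda$ for $t\ge1$. Since $\|\bK\|_2<1$, the eigenvalues of these symmetric matrices lie in a fixed compact subset of $(0,\infty)$.

Let $\mathbf e_i$ be the $i$-th unit vector. For a large fixed $L$, the condition $\|\mathbf r-L\mathbf e_i\|<1$ thus forces $v_i^t\ge m_Z+\lambda_Z/\lambda$ for all $t$. As $\mathbf z^0=\mathbf z^1$, it forces $z_i^t=m_Z$ for all $t\ge0$. The law of $\mathbf r$ has full support, because $\bH\succ0$. For each $i$, a positive limiting fraction of the samples therefore meets this condition. The inequality $d_i(\bZ)\ge\sum_jZ_{ij}^2$ now gives Assumption~\ref{ass}(b).

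(2) Each column of $\bar\bZ$ is a fixed bounded continuous function of its sample, so $\bar\bZ\bar\bZ^\top/n$ converges by the strong law. Its row sums stay at least $\delta$. The matrices $\bar\bZ_\ell\bL_M\bar\bZ_\ell^\top$ and $\bar\bZ_\ell\bL_C\bar\bZ_\ell^\top$ are the averages of $\frac12(\bar{\mathbf z}_i-\bar{\mathbf z}_j)(\bar{\mathbf z}_i-\bar{\mathbf z}_j)^\top$ over the must-link and cannot-link pairs. They are continuous functions of the empirical class frequencies, means and second moments, and so they converge too.

The gap is continuous in $(\bL_f,\bL_d)$. If the limiting solution is unique, $\bar\Gamma$ thus has a positive limit. Both conditions on $\beta$ then hold for large $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Lemma~\ref{lem:curv} gives $L_G=6\lambda_0m^2n+\mathcal O(1)$, which proves part (1).

For part (2), let $f(z)=2\lambda_0mz(mz^2-1)$. The hypothesis says that $\alpha f'(1)>2$. Choose $\xi\in(0,1)$ with
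\[
m(1-\xi)^2>1,\qquad \alpha\big(f(1)-f(1-\xi)\big)>2\xi .
\]
Take one view with $\mathbf U=\sqrt\lambda\,\bI$ and $\mathbf X=b\bE/\sqrt\lambda$, where $b=nf(1)+\lambda+\lambda_Z-\xi/\eta_z$. Then $\bR=b\bE$ and $b\ge n\xi/\alpha$.

Below, $o(1)$ is entrywise as $n\to\infty$, uniformly in $t$, the step sizes and the choices in \eqref{eq:A}. By Lemma~\ref{lem:scale}(a), $\nabla_\bZ g$ and $\nabla_\bq g$ are $o(1)$ whenever $\bq\ge n$. By \eqref{eq:d}, $\nabla_\bZ g_0(z\bE,n\one)=nf(z)\bE$, and an $o(1)$ change in $\bZ$ changes this gradient by $o(n)$.

For large $n$, the standard start is $\bB^0=b\bE/(2\lambda)$, $\bZ^0=\bE$ and $\bq^0=mn\one$. At $t=0$, the bracket in \eqref{eq:Z} equals $(\lambda_Z+\lambda-b/2)\bE+o(1)$, which is negative. So $\bZ^1=\bE$ and $\bq^1=\Pi_2(mn\one+o(1))=n\one$.

Suppose that $\bZ^t=\bE$ and $\bq^t=n\one$ for some $t\ge1$. Since $\bH=\lambda\bI$, \eqref{eq:reduced} is a projected step along
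\[
\nabla_\bZ\Phi=\lambda(\bZ-\bE)+\big(\xi/\eta_z-nf(1)\big)\bE+\nabla_\bZ g_0+\nabla_\bZ g .
\]
Thus $\bZ^{t+1}=(1-\xi)\bE+o(1)$. Because $m(1-\xi)^2>1$, the gradient in \eqref{eq:q} is negative, and $\bq^{t+1}=n\one$. In the next step, every entry of the argument of $\Pi_1$ is at least
\[
1-2\xi+o(1)+\eta_zn\big(f(1)-f(1-\xi)+o(1)\big).
\]
This exceeds $1$ for large $n$, since $\eta_zn\ge\alpha$. Hence $\bZ^{t+2}=\bE$ and, as before, $\bq^{t+2}=n\one$. The errors are erased every second step. By induction, $\|\bZ^{t+1}-\bZ^t\|\ge\xi\sqrt{mn}/2$ for all $t\ge1$.
\end{proof}

\end{document}
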